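# Least favourable error distributions for the independence process in conditional quantile location-scale models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of a nonparametric location or location-scale model measure the dependence between covariates and residuals, and their null limits depend on the unknown error density. We ask which density makes the limit largest. For the Cramér–von Mises statistic based on quantile regression residuals there are exact answers, valid at all significance levels simultaneously.

In the location model the uniform law is least favourable among unimodal errors with mode at the estimated quantile, and it gives exactly the Blum–Kiefer–Rosenblatt distribution. The classical critical values therefore remain valid, although the covariances are not ordered. Among log-concave errors centred at the median, the exponential law is least favourable. In the location-scale model the uniform law is least favourable in a class containing all symmetric log-concave and all Student distributions. The resulting tests need neither resampling nor moments.

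In the location model the same answers hold for multi-sample Kolmogorov–Smirnov statistics. We also give an explicit condition under which the Kolmogorov–Smirnov independence test keeps its level with the classical critical values.

## 1 Introduction

A location-scale model states that a covariate affects only the centre and the spread of the response. It can be checked by testing whether the standardized residuals are independent of the covariate; see Einmahl and Van Keilegom (2008) and Neumeyer, Noh and Van Keilegom (2016). Birke, Neumeyer and Volgushev (2017), abbreviated BNV below, developed such tests for the case where the centre is a conditional quantile and the spread is a median absolute deviation. With observed errors their statistics would have the distribution-free limits of Blum, Kiefer and Rosenblatt (1961). With residuals the limits involve the error density, and BNV calibrate the tests by a smooth bootstrap.

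We ask how large these limits can become. Is there a worst error distribution, and what happens if the classical critical values are used anyway?

The effect of estimated parameters on empirical processes has been studied since Darling (1955) and Durbin (1973). For an *efficient* estimator the limit is a projection of the Brownian bridge, and Anderson's (1955) inequality makes the classical critical values conservative. For other estimators they can fail badly. Ding, Feller and Miratrix (2016) report size 44.7% for the nominal 5% two-sample Kolmogorov–Smirnov test when log-normal samples are aligned at their means.

The available remedies change the statistic or its calibration. They include martingale transformation (Koenker and Xiao, 2002; Chung and Olivares, 2021), maximization of p-values over the nuisance parameter (Ding et al., 2016), and debiasing followed by a bootstrap (Wornbard et al., 2026). We know of no earlier result that identifies a least favourable error law over a nonparametric class for these statistics.

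For the Cramér–von Mises statistic of BNV we find the following.

| Model | Errors | Least favourable law |
|---|---|---|
| location, any quantile | unimodal, mode at that quantile | uniform (classical limit) |
| location, median | log-concave | exponential |
| location-scale, median | symmetric, $-yf'(y)/f(y)$ nondecreasing for $y>0$ | uniform |

The first line is not a case of Anderson's inequality, because the covariances are not ordered. It also depends on the use of a quantile. If two samples are aligned by the mean, a trimmed mean or the Hodges–Lehmann estimator, every fixed critical value has worst-case size one over the symmetric unimodal laws.

Section 2 recalls the limit process and lists the assumptions. Section 3 contains the least favourable distributions and the resulting tests. Section 4 treats the Kolmogorov–Smirnov independence statistic, for which our answer is partial, and Section 5 concludes. The proofs are in Appendix A and rest on two Gaussian inequalities established in Appendix B.

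## 2 The location-scale model, limit distributions and assumptions

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with
$$Y_i=q_\tau(X_i)+s(X_i)\varepsilon_i, \tag{2.1}$$
where $X_i\in[0,1]$ has distribution function $F_X$ and is independent of $\varepsilon_i$. The errors have distribution function $F$ and density $f$, normalized by $F(0)=\tau$ and $F(1)-F(-1)=1/2$. In the *location model*, $s\equiv1$ is not estimated and the second normalization is dropped.

The independence process $S_n(t,y)$ is $\sqrt n$ times the difference between the joint empirical distribution function of covariates and residuals and the product of its marginals. We use the estimators and the boundary trimming of BNV. The test statistics are
$$C_n=\iint S_n^2\,d\hat F_X\,d\hat F_\varepsilon,\qquad K_n=\sup_{t,y}|S_n(t,y)|,\qquad K_{n,d}=\sup_y\Big|\int_0^1S_n(t,y)g'(t)\,dt\Big|.$$
Here $\hat F_X,\hat F_\varepsilon$ are the empirical distribution functions of covariates and residuals, and $|\cdot|$ is the Euclidean norm. The first two statistics are those of BNV. The third compares the residuals with $d$ covariate scores, given by a continuously differentiable $g:[0,1]\to\mathbb R^d$ with $\operatorname{Cov}g(X_1)=I$.

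Let $r(u,u')=u\wedge u'-uu'$, and let $\mathbb B$ be the centred Gaussian field on $[0,1]^2$ with covariance $r(x,x')r(u,u')$. We use Theorem 3.1, Remark 3.2 and Corollary 3.6 of BNV, numbered as in the arXiv version. Under their assumptions (K1)–(K6), (A1)–(A5) and (BW), $S_n$ converges weakly in $\ell^\infty([0,1]\times\mathbb R)$ to
$$S(t,y)=\mathbb B(x,F(y))-\phi(y)\mathbb B(x,\tau)-\psi(y)\{\mathbb B(x,F(1))-\mathbb B(x,F(-1))\},\quad x=F_X(t), \tag{2.2}$$
and $C_n$ converges in distribution to $\iint S^2\,dF_X\,dF$. In the location-scale model
$$\phi(y)=\frac{f(y)}{f(0)}\Big(1-y\,\frac{f(1)-f(-1)}{f(1)+f(-1)}\Big),\qquad \psi(y)=\frac{yf(y)}{f(1)+f(-1)}.$$
In the location model $\phi=f/f(0)$ and $\psi=0$.

These assumptions are in force throughout, and we call the densities they admit *regular*. A regular density is positive, twice continuously differentiable and vanishes at infinity. It need not have a mean.

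Put $h(u)=f(F^{-1}(u))/f(0)$, and let $B$ be a $d$-dimensional Brownian bridge. In the location model the three statistics converge in distribution to
$$C(f)=\iint\{\mathbb B(x,u)-h(u)\mathbb B(x,\tau)\}^2dx\,du,$$
$$K(f)=\sup_{x,u}|\mathbb B(x,u)-h(u)\mathbb B(x,\tau)|,\qquad K_d(f)=\sup_u|B(u)-h(u)B(\tau)|.$$
Setting $h=0$ gives the classical limits $C^\circ,K^\circ$ of Blum, Kiefer and Rosenblatt (1961) and $K_d^\circ$ of Kiefer (1959). The limit of $C_n$ in the location-scale model is denoted by $\tilde C(f)$.

The same formulas define these variables for the uniform density $f_U$ and the exponential density $f_E$, normalized as above. For $f_U$ we have $h=1$. For $f_E$ and $\tau=1/2$ we have $h(u)=2(1-u)$.

We write $U\le_{st}V$ if $P(U>c)\le P(V>c)$ for all $c$, and consider three alternative shape assumptions.

**(E1)** $f$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.

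**(E2)** $\tau=1/2$ and $f$ is log-concave.

**(E3)** $\tau=1/2$, $f$ is symmetric, and $-yf'(y)/f(y)$ is nondecreasing on $(0,\infty)$.

**Remark 2.1** In median regression (E1) covers every symmetric unimodal density. Neither (E1) nor (E2) requires symmetry. Assumption (E3) holds for all symmetric log-concave densities and all Student densities. ■

**Remark 2.2** Suppose that $d+1$ independent samples have density $f$ up to shifts, and that each is centred at its empirical $\tau$-quantile. By the Bahadur representation, Kiefer's statistic $\sup_y\{\sum_jn_j(\hat F_j(y)-\bar F(y))^2\}^{1/2}$, with $\bar F$ the pooled empirical distribution function, also converges to $K_d(f)$. The case $d=1$ is the aligned two-sample Kolmogorov–Smirnov statistic. ■

## 3 Least favourable error distributions and testing for model validity

We begin with the location model.

**Theorem 3.1** *Under (E1), for every $\tau\in(0,1)$ and $d\ge1$,*
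$$C(f)\le_{st}C(f_U)\overset{d}{=}C^\circ,\qquad K_d(f)\le_{st}K_d(f_U)\overset{d}{=}K_d^\circ.$$

If mode and median differ, a larger critical value may be needed. For log-concave errors the extreme case can again be identified.

**Theorem 3.2** *Under (E2), $C(f)\le_{st}C(f_E)$ and $K_d(f)\le_{st}K_d(f_E)$ for every $d\ge1$.*

When the scale is estimated too, the uniform law remains least favourable but no longer gives the classical limit.

**Theorem 3.3** *Consider the location-scale model with $\tau=1/2$.*

*(a) Under (E3), $\tilde C(f)\le_{st}\tilde C(f_U)$.*

*(b) $P(\tilde C(f_U)>c)>P(C^\circ>c)$ for every $c>0$.*

*(c) If the errors are normal, or Student with $\nu\ge1$ degrees of freedom, then $\tilde C(f)\le_{st}C^\circ$.*

Although $f_U$ and $f_E$ are not regular, the bounds are sharp among regular densities.

**Corollary 3.4** *Let $T_n$ be a statistic covered by Theorem 3.1, 3.2 or 3.3(a), and let $c_\alpha$ be the $(1-\alpha)$-quantile of the corresponding upper bound. For every $\alpha\in(0,1)$,*
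$$\sup_f\lim_{n\to\infty}P_f(T_n>c_\alpha)=\alpha,$$
*where $f$ ranges over the regular densities satisfying (E1), (E2) or (E3), respectively.*

These four results are proved in Appendix A.

**Remark 3.5** Each Cramér–von Mises bound has the law of $\sum_{j\ge1}\sum_\omega\xi_{j\omega}^2/(\pi j\omega)^2$ with independent standard normal $\xi_{j\omega}$. Let $x_1<x_2<\dots$ be the positive roots of $\tan(x/2)=x$. The proofs give the following frequencies $\omega$, for $k\ge1$.

| Bound | Frequencies | Mean |
|---|---|---|
| $C^\circ$ | $\pi k$ | $1/36$ |
| $C(f_E)$ | $2\pi k,\ x_k$ | $1/24$ |
| $\tilde C(f_U)$ | $(2k-1)\pi,\ 4\pi k,\ 2x_k$ | $1/32$ |

The critical values can thus be tabulated once for all data sets. ■

**Remark 3.6** Let $d=1$ and $\Lambda(u)=\min\{u/\tau,(1-u)/(1-\tau)\}$. The covariance of $B$ minus that of $B-hB(\tau)$ is
$$\tau(1-\tau)\{\Lambda\otimes\Lambda-(\Lambda-h)\otimes(\Lambda-h)\}.$$
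This is positive semidefinite only if $\Lambda-h$ is a multiple of $\Lambda$. Since $h(\tau)=1$, that forces $h=\Lambda$, which is the asymmetric Laplace law. Hence the covariances in Theorem 3.1 are not ordered for any regular density. ■

**Remark 3.7** Theorem 3.1 fails for the other standard location estimators. Aligning two samples by an asymptotically linear estimator with asymptotic variance $\sigma^2$ gives the limit process $B+(f\circ F^{-1})Z$ with $Z\sim N(0,\sigma^2)$. Its $L^2$-norm is at least $|Z|(\int f^3)^{1/2}-\|B\|_2$.

Take the error law $(1-\delta)N(0,1)+\delta N(0,\delta^4)$ and let $\delta\to0$. Then $\int f^3\to\infty$, while $\int f^2$ stays bounded. For the mean, a trimmed mean or any quantile other than the median, $\sigma^2$ tends to its value at the normal law. For the Hodges–Lehmann estimator, $\sigma^2=1/\{12(\int f^2)^2\}$ stays away from zero. In each case the limiting statistic tends to infinity in probability. The same argument applies to $C(f)$ with $\tau\neq1/2$, so unimodality alone cannot replace (E1).

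Similarly, symmetry and unimodality cannot replace (E3). Let $p$ be the density of $\frac12N(0,1)+\frac12N(0,\delta^2)$ and $\kappa$ its upper quartile. Then $\kappa\to0$ and $\kappa/\delta\to\infty$, so $\kappa p(\kappa)\to0$. After normalization, $0\le\phi\le1$ and $\int\psi^2dF=\{2\kappa p(\kappa)\}^{-2}\int y^2p^3\to\infty$. Hence $\tilde C(f)\to\infty$ in probability. ■

**Remark 3.8** The tests of Corollary 3.4 are in general conservative. In the location model, deleting the drift in (A.2) below and applying Anderson's inequality gives
$$C(f)\ge_{st}\tau^2C_1^\circ+(1-\tau)^2C_2^\circ$$
for every $f$, with independent copies $C_j^\circ$ of $C^\circ$. Resampling is therefore of use only when $C_n$ falls between the two resulting critical values.

Our calibration also reaches errors that the bootstrap theorem of BNV does not. Their conditions (BW) and (B1) force their parameter $\delta$ to be at most $3/10$, and (B2) then requires more than seven moments. Theorem 3.3 includes Cauchy errors. ■

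**Remark 3.9** BNV test monotonicity of $q_\tau$ with a process $S_{n,I}$ built from a rearranged estimator. The proof of their Theorem 4.1 shows that $S_{n,I}-S_n=o_P(1)$ uniformly if $\inf q_\tau'>0$. Under that null hypothesis the critical values of Theorem 3.3 thus apply to the Cramér–von Mises statistic of $S_{n,I}$ as well. ■

## 4 The Kolmogorov–Smirnov test of independence

The proof for $K_d$ uses the rotation invariance of the Euclidean norm and does not extend to the supremum over $x$ in $K(f)$. A different argument gives the following. Define
$$h_1(v)=h(\tau v),\qquad h_2(v)=h(1-(1-\tau)v),\qquad v\in[0,1].$$

**Theorem 4.1** *Consider the location model.*

*(a) If $f\le f(0)$, then $P(K(f)>c)\le2P(K^\circ>c)$ for all $c$.*

*(b) If*
$$\Gamma_j:=\int_0^1\min(v,1-v)\,|h_j''(v)|\,dv\le e^{-1/4},\qquad j=1,2, \tag{4.1}$$
*then $K(f)\le_{st}K^\circ$.*

**Corollary 4.2** *Let $\tau=1/2$. Then $K(f)\le_{st}K^\circ$ for every Student density with $\nu\ge1$, and for every symmetric log-concave $f$ with $f(F^{-1}(3/4))/f(0)\le8/9$.*

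This ratio is about $0.797$ for normal errors and $3/4$ for logistic errors. Appendix A contains both proofs.

## 5 Conclusion

The limit of the quantile independence process depends on the error density, but over natural shape classes its Cramér–von Mises functional has a stochastically largest law. This gives sharp constant critical values, and under (E1) in the location model they are the classical ones.

The results are asymptotic for each fixed error density, and three cases remain open. We have not proved $K(f)\le_{st}K^\circ$ under (E1) alone, where Theorem 4.1(a) loses a factor two in the level. In the location-scale model we have treated neither asymmetric errors nor Kolmogorov–Smirnov statistics.

## Appendix A: Proof of the main results

**Preliminaries.** If $G$ is a centred Gaussian element of a separable Banach space, then $m\mapsto P(\|G+m\|\le c)$ is even and log-concave. This follows from Prékopa (1973) by finite-dimensional approximation. We also use that $\le_{st}$ is preserved under sums and maxima of independent variables.

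Expand $\mathbb B(x,u)=\sum_j\sqrt2\sin(\pi jx)B_j(u)/(\pi j)$ with independent real Brownian bridges $B_j$. Each Cramér–von Mises limit then has the form
$$\sum_{j\ge1}\frac{Q_j}{(\pi j)^2}. \tag{A.1}$$
The $Q_j$ are independent copies of $Q=\int_0^1G^2$, where $G(u)$ is obtained from (2.2) by putting $y=F^{-1}(u)$ and replacing $\mathbb B(x,\cdot)$ by a real bridge $B$. It therefore suffices to compare the variables $Q$.

Now let $B$ be $d$-dimensional, $Z=B(\tau)$, $\ell_1=\tau$ and $\ell_2=1-\tau$. Parametrize the two sides of $\tau$ by $u=\ell_1v$ and $u=1-\ell_2v$. On side $j$ we have $B=\sqrt{\ell_j}\,b_j(v)+vZ$, where $b_1,b_2$ are standard bridges and $b_1,b_2,Z$ are independent. Thus $B-hZ$ consists of the two pieces
$$\sqrt{\ell_j}\,b_j(v)+(v-h_j(v))Z,\qquad v\in[0,1],\quad j=1,2. \tag{A.2}$$
The same holds for $\mathbb B$, with $Z=\mathbb B(\cdot,\tau)$ and with $b_1,b_2$ independent copies of $\mathbb B$.

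**Proof of Theorem 3.1.** By (E1), each $h_j$ is continuous, nonnegative and nondecreasing, and $h_j(1)=1$. Condition on $Z$. The pieces (A.2) are then independent. By Lemma B.1, replacing $v-h_j$ by $v$ stochastically increases the $L^2$-norm and the supremum norm of each piece. The new pieces are those of $B$ itself. Hence $C(f)\le_{st}C^\circ$ and $K_d(f)\le_{st}K_d^\circ$.

For $f_U$ we have $h_j=1$. Reversing time and sign turns $b+(v-1)z$ into a copy of $b+vz$, which gives the equalities in distribution. The same argument gives $K(f_U)\overset d=K^\circ$. □

**Proof of Theorem 3.2.** The derivative $h'=(f'/f)\circ F^{-1}/f(0)$ is nonincreasing. We use only that $h$ is concave, nonnegative and differentiable, with $h(1/2)=1$.

Put $\sigma=h'(1/2)/2$. The tangent at $1/2$ lies above $h\ge0$, so $|\sigma|\le1$. Let $c_1=1-\sigma$ and $c_2=1+\sigma$, so that $h_j'(1)=1-c_j$. By concavity, $h_j(v)-(1-c_j)v$ is nondecreasing. It is nonnegative at $0$ and equals $c_j$ at $1$. Therefore
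$$v-h_j=c_j(v-\bar h_j)$$
for a continuous nondecreasing $\bar h_j:[0,1]\to[0,1]$ with $\bar h_j(1)=1$.

By Lemma B.1, given $Z=z$, either statistic is stochastically smaller than the one formed from the pieces
$$b_1/\sqrt2+(1-\sigma)vz,\qquad b_2/\sqrt2+(1+\sigma)vz.$$
The probability that the latter is at most $c$ is log-concave in $\sigma$. It is also even in $\sigma$, since the pieces can be exchanged. So its minimum over $[-1,1]$ is attained at $\sigma=-1$.

For $f_E$ the drifts in (A.2) are $2(v-1)z$ and $0$. After reversal of time and sign in the first piece this is the case $\sigma=-1$, which proves the theorem. The mirror image $h(u)=2u$ gives the same law.

For Remark 3.5, let $d=1$ and $f=f_E$. The second piece is a Brownian bridge on an interval of length $1/2$, with eigenvalues $(2\pi k)^{-2}$. The first is independent of it. As a function of $t=1/2-u$ it has covariance $t\wedge t'+2tt'$ on $[0,1/2]$. Its eigenfunctions satisfy $e''=-x^2e$, $e(0)=0$ and $e'(1/2)=e(1/2)$, so its eigenvalues are $x_k^{-2}$. □

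**Proof of Theorem 3.3.** For symmetric $f$ we have $\phi=f/f(0)$, $\psi(y)=yf(y)/(2f(1))$, $F(-1)=1/4$ and $F(1)=3/4$. Define
$$W(v)=B(v/2)+B(1-v/2),\qquad O(x)=B\Big(\frac{1+x}2\Big)-B\Big(\frac{1-x}2\Big).$$
Computing covariances shows that $W$ is a Brownian motion, $O$ is a Brownian bridge, and the two are independent. Put
$$\lambda(x)=\frac{yf(y)}{f(1)},\qquad y=F^{-1}\Big(\frac{1+x}2\Big).$$
Splitting $G$ into its even and odd parts about $1/2$ gives
$$4Q=\|W-h_1W(1)\|_2^2+\|O-\lambda O(1/2)\|_2^2. \tag{A.3}$$
In the same way $4\|B\|_2^2=\|W\|_2^2+\|O\|_2^2$.

(a) The function $-yf'(y)/f(y)$ vanishes at $0$, so (E3) implies (E1). Write $W=b+vW(1)$ and condition on $W(1)$. By Lemma B.1 the first term of (A.3) is stochastically smaller than $\|W\|_2^2$, with equality in distribution for $f_U$.

Next,
$$\lambda'(x)=\frac{1+yf'(y)/f(y)}{2f(1)}$$
is nonincreasing. Thus $\lambda$ is concave and nonnegative with $\lambda(1/2)=1$. By the preceding proof, the second term is stochastically largest for $\lambda(x)=2x$. This is the function belonging to $f_U$, the uniform density on $[-2,2]$. Independence of the two terms proves (a). It also gives the last row of Remark 3.5.

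(b) Apply (A.2) and (B.1) to $O$, with $Z=O(1/2)$, $\lambda_1(v)=\lambda(v/2)$ and $\lambda_2(v)=\lambda(1-v/2)$. The second term of (A.3) becomes $\sum_kV_k/(2\pi k)^2$. Given $Z$, the $V_k$ are independent noncentral $\chi^2_2$ variables with noncentrality $2Z^2A_k$, where
$$A_k=a_k(\lambda_1)^2+a_k(\lambda_2)^2.$$
The choice $\lambda=1$ has $A_k=2$ for all $k$, and by the proof of Theorem 3.1 it yields the law of $\|O\|_2^2$.

For $f_U$ we have $\lambda_1=v$ and $\lambda_2=2-v$, so $A_k=4$ for all $k$. Noncentral $\chi^2$ tail probabilities increase strictly with the noncentrality. Start from this representation of $C^\circ$ and raise $A_1$ from $2$ to $4$ in $Q_1$ only. The tail probability at $c$ increases strictly, since the remaining terms sum to less than $c$ with positive probability. Raising all other noncentralities cannot decrease it.

(c) These densities satisfy (E3), so by the above it suffices to prove $A_k\le2$ for all $k$. Let $p$ be the standard $t_\nu$ density, $1\le\nu\le\infty$. Let $\kappa$ be its upper quartile, and let $\kappa_0=0.6744\ldots$ be that of the normal law.

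For finite $\nu$, the $t_\nu$ distribution function at $y>0$ is $E\,\Phi(y\sqrt V)$ with $V\sim\chi^2_\nu/\nu$. The variable $V$ has mean one and is a conditional expectation of a $\chi_1^2$ variable. By Jensen's inequality, this distribution function lies between the Cauchy and the normal one. Together with $(1+1/\nu)^{\nu+1}\le4$ this gives
$$\kappa_0\le\kappa\le1,\qquad p(0)\ge1/\pi,\qquad p(1)\ge1/(2\pi), \tag{A.4}$$
and these bounds also hold for $\nu=\infty$.

The function $yp(y)$ increases on $[0,1]$ and then decreases to zero. Moreover,
$$\frac{p(1)}{p(\kappa_0)}=\Big(1-\frac{1-\kappa_0^2}{\nu+1}\Big)^{(\nu+1)/2}\le e^{-(1-\kappa_0^2)/2},$$
with equality for $\nu=\infty$. Since $f(y)=\kappa p(\kappa y)$,
$$M:=\max\lambda=\frac{p(1)}{\kappa p(\kappa)}\le\frac{e^{-(1-\kappa_0^2)/2}}{\kappa_0}<1.13.$$

The function $\lambda_2$ rises from $0$ to $M$ and then falls to $1$. Hence $|a_k(\lambda_2)|\le2M-1$. The function $\lambda_1$ is concave and nondecreasing, with $\lambda_1(0)=0$ and $\lambda_1'(0)=M/(4p(1))$. Integration by parts and (A.4) give
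$$|a_k(\lambda_1)|=\frac1{\pi k}\Big|\int_0^1\sin(\pi kv)\,d\lambda_1'(v)\Big|\le\frac{\lambda_1'(0)}\pi\le\frac M2.$$
Thus $A_k\le1.26^2+0.565^2<2$. □

**Proof of Corollary 3.4.** All limits are norms or squared norms of nonzero centred Gaussian elements and have continuous distributions. The theorems therefore bound the supremum by $\alpha$.

For the reverse inequality we use densities $f_m$ that are regular for large integers $m$. Under (E1), take $f_m$ proportional to $\exp\{-(y/\tau)^{2m}\}$ for $y<0$ and to $\exp\{-(y/(1-\tau))^{2m}\}$ for $y\ge0$. Under (E3), take the same densities with $\tau=1/2$, rescaled. Under (E2), take $f_m$ proportional to $\exp(-y-e^{-my})$, shifted to median zero.

The corresponding functions $h$, and $\lambda$ in the case (E3), are bounded by $2$. They converge on $(0,1)$ to those of $f_U$ or $f_E$. Hence the lower limit of the limiting statistics is almost surely at least the statistic for $f_U$ or $f_E$. Fatou's lemma completes the proof. □

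**Proof of Theorem 4.1.** (a) At each point, $\mathbb B-h\mathbb B(\cdot,\tau)$ is a convex combination of $\mathbb B$ and $\mathbb B-\mathbb B(\cdot,\tau)$. So $K(f)\le\max\{K^\circ,K(f_U)\}$, and $K(f_U)\overset d=K^\circ$.

(b) Fix $c>0$ and $z\in C[0,1]$. For $m\in C[0,1]$ put
$$\Pi(m)=P\Big(\sup_{x,v}|\mathbb B(x,v)+m(v)z(x)|\le c\Big),\qquad\mathcal M=\{m:\Pi(m)\ge\Pi(\mathrm{id})\}.$$
By (A.2) it suffices to prove $\mathrm{id}-h_j\in\mathcal M$. The function $\Pi$ is upper semicontinuous, log-concave and even. So $\mathcal M$ is closed, convex and symmetric. It is also invariant under $m\mapsto m(1-\cdot)$.

Since $h_j(0)=0$ and $h_j(1)=1$,
$$v-h_j(v)=\int_0^1r(v,a)h_j''(a)\,da.$$
By (4.1), this is a mixture of the functions
$$m_a(v)=e^{-1/4}\,\frac{r(v,a)}{\min(a,1-a)}$$
with respect to a signed measure of total variation at most one. It remains to show $m_a\in\mathcal M$, and by reflection we may assume $a\ge1/2$. In that case
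$$m_a(v)=v\,e^{-\eta(\theta(v))},\qquad\theta(v)=\log\frac{v(1-a)}{(1-v)a},\qquad\eta(\theta)=\frac14+\max(\theta,0).$$

Take finitely many distinct points $(x_i,v_i)\in(0,1)^2$, and let $R$ be the nonsingular covariance matrix of $\mathbb B$ at these points. Put $\theta_i=\theta(v_i)$, $D=\operatorname{diag}(\eta(\theta_i))$ and $\mu_i(s)=z(x_i)v_ie^{-s\eta(\theta_i)}$ for $0\le s\le1$. For a set $J$ of indices and $\zeta=R_J^{-1}\mu_J(s)$,
$$\frac d{ds}\,\mu_J^\top R_J^{-1}\mu_J=-\zeta^\top(DR+RD)_J\,\zeta.$$
If $DR+RD$ is positive semidefinite, Lemma B.2 applies. Letting the points increase to a dense set then gives $\Pi(m_a)\ge\Pi(\mathrm{id})$.

Now $r(v_i,v_l)=\{v_i(1-v_i)v_l(1-v_l)\}^{1/2}e^{-|\theta_i-\theta_l|/2}$. By the Schur product theorem it is enough to show
$$\sum_{i,l}\alpha_i\alpha_l\,\eta(\theta_i)\,e^{-|\theta_i-\theta_l|/2}\ge0\quad\text{for all real }\alpha_i. \tag{A.5}$$
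The kernel $e^{-|\theta-\theta'|/2}$ is reproducing for the inner product $\langle g,\tilde g\rangle=\int_{\mathbb R}(g'\tilde g'+g\tilde g/4)$. In particular $\sup g^2\le\langle g,g\rangle$. Let $g=\sum_i\alpha_ie^{-|\cdot-\theta_i|/2}$ and $w=\sqrt\eta\,g$. The left side of (A.5) equals
$$\langle\eta g,g\rangle=\langle w,w\rangle-\int\Big(\frac{\eta'}{2\eta}\Big)^2w^2\ \ge\ \langle w,w\rangle\Big(1-\int_0^\infty\frac{d\theta}{4(\theta+1/4)^2}\Big)=0.\qquad\square$$

**Proof of Corollary 4.2.** Here $h_1=h_2$, and
$$-\int_0^1\min(v,1-v)h_1''(v)\,dv=2h_1(1/2)-1. \tag{A.6}$$
For log-concave $f$ we have $h_1''\le0$. Then $\Gamma_1=2h_1(1/2)-1\le7/9<e^{-1/4}$.

For the Student density $p$, let $v=2\int_y^\infty p$ with $y\ge0$. Then
$$h_1'(v)=\frac{(\nu+1)y}{2p(0)(\nu+y^2)}.$$
This increases in $v$ up to the point $v_*$ corresponding to $y=\sqrt\nu$, and then decreases. For $1\le\nu\le2$, (A.4) gives
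$$\Gamma_1\le\int_0^{v_*}vh_1''-\int_{v_*}^1(1-v)h_1''=h_1'(v_*)-1\le\frac{3\pi}{4\sqrt2}-1<0.67.$$

For $\nu\ge2$, (A.6) gives
$$\Gamma_1\le2h_1(1/2)-1+2\{v_*h_1'(v_*)-h_1(v_*)\}.$$
By (A.4), $h_1(1/2)\le(1+\kappa_0^2/\nu)^{-(\nu+1)/2}\le e^{-\kappa_0^2/2}<0.797$. The substitution $y=\sqrt\nu\cot t$ yields
$$2\{v_*h_1'(v_*)-h_1(v_*)\}=(\nu+1)\int_0^{\pi/4}(\sin t)^{\nu-1}(1-\sin2t)\,dt.$$
This decreases in $\nu\ge2$, because $1/3<\frac12\log2$. At $\nu=2$ it equals $3-2\sqrt2<0.172$. Hence $\Gamma_1<0.766<e^{-1/4}$. □

## Appendix B: Technical results

**Lemma B.1** *Let $b$ be a $d$-dimensional Brownian bridge and $z\in\mathbb R^d$. Let $h:[0,1]\to[0,1]$ be continuous and nondecreasing with $h(1)=1$. Then*
$$\|b+(v-h)z\|\le_{st}\|b+vz\|$$
*both for the $L^2$-norm and for the supremum of the Euclidean norm.*

**Proof.** *The $L^2$-norm.* We use the components of Durbin and Knott (1972). Write $b(v)=\sum_k\xi_k\sqrt2\sin(\pi kv)/(\pi k)$ with independent standard normal vectors $\xi_k$. For any continuous $h$ of bounded variation with $h(1)=1$, integration by parts gives
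$$\|b+(v-h)z\|_2^2=\sum_{k\ge1}\frac{|\xi_k-a_k(h)z|^2}{(\pi k)^2},\qquad a_k(h)=h(0)+\int_0^1\cos(\pi kv)\,dh(v). \tag{B.1}$$
The terms are independent and stochastically increasing in $|a_k(h)|$. Under the assumptions of the lemma $|a_k(h)|\le1$, with equality for $h=1$. Finally, $b+(v-1)z$ and $b+vz$ have the same norm in distribution.

*The supremum norm.* By continuity it suffices to treat the maximum over the grid $v=l/N$, $0<l<N$. The probability that this maximum is at most $c>0$ is log-concave in the vector $(h(l/N))_l$. That vector lies in the simplex whose vertices consist of $i$ zeros followed by $j$ ones, $i+j=N-1$. So it suffices to show that the vertex $j=0$ has the smallest probability among the vertices.

Let $\gamma$ be the $N(0,I/N)$ density and $w$ the indicator of the centred ball of radius $c$. Define
$$\beta_0=\delta_0,\qquad g_i=\gamma*\beta_i,\qquad\beta_{i+1}=wg_i.$$
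On the grid, $b+vz$ is a random walk with step density $\gamma$, conditioned to end at $z$. At the vertex $(i,j)$ its first $i$ partial sums must lie in the ball. So must the first $j$ partial sums of its steps taken in reverse order. The probability is therefore $p_{i,j}/\gamma^{*N}(z)$, where
$$p_{i,j}=p_{j,i}=(\beta_i*\gamma*\beta_j)(z).$$

We claim that $g_{i+1}(x)/g_i(x)$ is a nondecreasing function of $|x|$. The argument is one of total positivity (Karlin, 1968). The average of $\gamma(x-x')$ over the sphere $|x'|=\rho$ is $\gamma(x)e^{-N\rho^2/2}L(|x|\rho)$, where $L$ is a power series with nonnegative coefficients. This gives the claim for $i=0$.

The ratio $g_{i+2}(x)/g_{i+1}(x)$ is the mean of $g_{i+1}(x')/g_i(x')$ under the density proportional to
$$L(|x||x'|)\,e^{-N|x'|^2/2}\,w(x')g_i(x').$$
Since $t\mapsto\log L(e^t)$ is convex, the resulting laws of $|x'|$ have monotone likelihood ratio in $|x|$. The claim follows by induction.

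Now let $i\ge j$ and write $x'=z-x$. Symmetrizing in $x$ and $x'$,
$$p_{i,j+1}-p_{i+1,j}=\frac12\int\{w(x')-w(x)\}\{g_i(x)g_j(x')-g_i(x')g_j(x)\}\,dx.$$
Both factors are nonnegative when $|x|\ge|x'|$ and nonpositive otherwise. Hence $p_{i,j+1}\ge p_{i+1,j}$. Iteration and symmetry give $p_{i,j}\ge p_{N-1,0}$ whenever $i+j=N-1$. □

The next lemma is obtained by the method of Royen (2014), with the mean varying in place of the covariance. See Latała and Matlak (2017) and Barthe (2019) for accounts of that method.

**Lemma B.2** *Let $X\sim N(0,R)$ with $R$ nonsingular, and let $\mu(s)$ be a continuously differentiable vector. Suppose that $q_J(s)=\mu_J(s)^\top R_J^{-1}\mu_J(s)$ is nonincreasing for every nonempty set $J$ of indices. Then $P(\max_i|X_i+\mu_i(s)|\le c)$ is nondecreasing in $s$.*

**Proof.** Let $X',X''$ be independent copies of $X$, independent of $X$. Put
$$U_i=\tfrac12(X_i+\mu_i(s))^2,\qquad V_i=U_i+\tfrac12(X_i'^2+X_i''^2).$$
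For $T=\operatorname{diag}(t_i)\ge0$ and $\Delta=\det(I+TR)$,
$$Ee^{-\sum t_iU_i}=\Delta^{-1/2}\exp\{-\tfrac12\mu^\top(I+TR)^{-1}T\mu\},\qquad Ee^{-\sum t_iV_i}=\Delta^{-1}Ee^{-\sum t_iU_i}.$$
The matrix determinant lemma and the expansion in principal minors give
$$\Delta\,\mu^\top(I+TR)^{-1}T\mu=\det(I+T(R+\mu\mu^\top))-\Delta=\sum_Jq_J\det R_J\prod_{i\in J}t_i.$$
Hence, for $w_i(x)=e^{-t_ix}$,
$$\frac d{ds}E\prod_iw_i(U_i)=-\frac12\sum_Jq_J'(s)\det R_J\;E\Big[\prod_{i\in J}(-w_i'(V_i))\prod_{i\notin J}w_i(V_i)\Big].$$

Both sides are linear in each $w_i$. The identity therefore holds for $w_i(x)=P_m(e^{-x})$, where $P_m$ is the $m$th Bernstein polynomial of the indicator of $[e^{-c^2/2},1]$. These $w_i$ are nonnegative and nonincreasing, so the derivative is nonnegative. As $m\to\infty$, bounded convergence shows that $E\prod_iw_i(U_i)$ tends to the probability in the lemma. □
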